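# THE EXACT RATE OF CUTTING-PLANE METHODS WITHOUT NESTED CONSTRAINT SETS FOR SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topkis proved an error bound of order $1/k$ for cutting-plane algorithms that add one cut per iteration and may discard inactive cuts. This paper determines the worst-case rate of these algorithms when a strongly concave function is maximized over a compact convex set, subject to $m$ concave constraints with Lipschitz gradients and a strictly feasible point. Under every admissible rule for discarding cuts, the error is at most $C\exp(-ck^{1/\nu})$, where $\nu=1$ for $m\le 3$, $\nu=2$ for $m=4$, and $\nu=m-3$ for $m\ge5$. The constants depend on $m$ and on bounds for the data, but not on the dimension. No nondegeneracy is assumed. For every $m$, an example with quadratic objective and constraints over a suitable compact convex set shows that $\nu$ cannot be lowered.

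---

The problem is to maximize $f$ over $S=\{x\in T: G(x)\ge0\}$, where $G=\min_{1\le i\le m}g_i$. Three assumptions hold throughout.

**(A)** $T\subseteq E^n$ is compact and convex, $f$ is continuous on $T$, and $f+\frac\sigma2|x|^2$ is concave on $T$ for some $\sigma>0$.

**(B)** Each $g_i$ is concave with $L$-Lipschitz gradient on the set of points within some distance $r_0>0$ of $T$.

**(C)** A point $t\in T$ with $G(t)>0$ is given.

The algorithms are those of Topkis [10], with gradient cuts. Let $x_0$ maximize $f$ over $T$, and put $A_0=\emptyset$. Step $k$ stops if $x_k\in S$. Otherwise it selects any $w_k$ on the segment from $x_k$ to $t$ with $G(w_k)\le0$, and any $i_k$ with $g_{i_k}(w_k)=G(w_k)$. It forms *cut $k$*, of *type* $i_k$:
$$\ell_k(x)=g_{i_k}(w_k)+\nabla g_{i_k}(w_k)\cdot(x-w_k).$$
The point $x_{k+1}$ maximizes $f$ over $T$ subject to $\ell_j\ge0$ for $j\in A_k\cup\{k\}$. The retained set $A_{k+1}$ is any subset of $A_k\cup\{k\}$ for which $x_{k+1}$ is still the maximizer. In particular, any inactive cuts may be dropped. Kelley's cut [4] has $w_k=x_k$, and the cut of Zoutendijk [15] and Veinott [12] has $G(w_k)=0$.

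Let $\bar x$ be the solution and $D_k=f(x_k)-f(\bar x)$. Theorem 9 of [10] gives $D_k=O(1/k)$ and $|x_k-\bar x|=O(1/\sqrt k)$. Define
$$\nu(m)=1\ \ (m\le3),\qquad \nu(4)=2,\qquad \nu(m)=m-3\ \ (m\ge5).$$
Theorem 7 below replaces both bounds by $C\exp(-ck^{1/\nu(m)})$, with no change in the algorithms. Theorem 8 shows that this order is attained. Geometric convergence is therefore guaranteed under (A)–(C) exactly when $m\le3$.

The price of the improvement is (B), which is the standard example in [10] with Lipschitz gradients added. Nothing new is claimed for a general nonsmooth $G$. On the other hand, $f$ need not be differentiable, and $w_k$ may lie on the boundary of $S$.

## 1. GENERAL ESTIMATES FOR ARBITRARY DROPPING RULES

Choose positive bounds $K\ge\max_{i}\max_T|\nabla g_i|$, $b\ge\operatorname{diam}T$ and $\Lambda\ge(\max_Tf-f(t))/G(t)$. Enlarge $L$ so that $2K/L\le r_0$. In Sections 1 and 2, the positive constants $C,c$ and those implied by $O(\cdot)$ depend only on $m,\sigma,L,K,b,\Lambda$ and $G(t)$. Write
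$$v_k=-G(x_k),\qquad d_k=D_k-D_{k+1},\qquad \rho(j,k)=\sum_{l=j}^{k-1}|x_{l+1}-x_l|.$$

**Lemma 1:**

Let $x_k\notin S$ and $\theta=\min\{1,G(t)/(Kb)\}$. Then
$$\theta v_k\le-\ell_k(x_k)\le-g_{i_k}(x_k)\le v_k,\qquad |w_k-x_k|\le Cv_k. \tag{1}$$
There are multipliers $y_j^k\ge0$ for $j\in A_k$, with sum at most $\Lambda$ and vanishing unless $\ell_j(x_k)=0$, such that
$$f(x)+\sum_{j\in A_k}y_j^k\ell_j(x)\le f(x_k)-\tfrac\sigma2|x-x_k|^2\quad\text{for }x\in T. \tag{2}$$
Moreover,
$$D_k\le\Lambda v_k,\qquad v_k\le C|x_{k+1}-x_k|,\qquad d_k\ge\tfrac\sigma2|x_{k+1}-x_k|^2. \tag{3}$$

**Proof:**

Write $w_k=\alpha x_k+(1-\alpha)t$. Concavity and $G(w_k)\le0$ give $(1-\alpha)G(t)\le v_k$, which bounds $|w_k-x_k|$. Since $\ell_k$ is affine and $\ell_k\ge g_{i_k}\ge G$,
$$-\alpha\ell_k(x_k)\ge-G(w_k)+(1-\alpha)G(t)\ge\theta\big(-G(w_k)+(1-\alpha)Kb\big)\ge\theta v_k.$$
This proves (1).

Every cut is at least $G(t)$ at $t$, so Lagrange multipliers exist. The Lagrangian is strongly concave and is maximized over $T$ at $x_k$, which gives (2). Taking $x=t$ bounds the sum of the multipliers. The same argument for the original problem gives $D_k\le\Lambda v_k$. Finally, $\ell_k(x_{k+1})\ge0$ and (1) give $K|x_{k+1}-x_k|\ge\theta v_k$, and (2) with $x=x_{k+1}$ bounds $d_k$. //

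By (3), $d_k\ge cv_k^2\ge cD_k^2$, which is the inequality behind the rate in [10]. As $d_k>0$, the newest cut is always retained: $k\in A_{k+1}$. Fix a choice of multipliers for each $k$. By (2), for all $k$ and $l$,
$$D_l-D_k\le-\sum_{j\in A_k}y_j^k\ell_j(x_l). \tag{4}$$

**Lemma 2:**

Let $\phi_j=\ell_j-g_{i_j}$. For $x,x'\in T$,
$$|\nabla\phi_j(x)|^2\le2L\phi_j(x),\qquad \phi_j(x')\le2\phi_j(x)+L|x'-x|^2. \tag{5}$$
There is a constant $C_1$ such that
$$g_{i_j}(x_k)\ge-C_1\rho(j,k)^2\quad\text{for }j\in A_{k-1}\cup\{k-1\}. \tag{6}$$

**Proof:**

The function $\phi_j$ is nonnegative and has $L$-Lipschitz gradient within distance $r_0$ of $T$. Evaluating it at $x-\nabla\phi_j(x)/L$ gives the first inequality in (5). The second then follows from the quadratic upper bound for $\phi_j$.

In (6) we have $\ell_j(x_k)\ge0$, so $-g_{i_j}(x_k)\le\phi_j(x_k)\le\frac L2|x_k-w_j|^2$. By (1) and (3), $|w_j-x_j|\le C|x_{j+1}-x_j|$. //

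The run is now divided into *windows*. Fix a small constant $\delta>0$. Each smallness requirement on $\delta$ will involve only constants that are independent of $\delta$. A window starting at a time $a$ with $D_a>0$ is $W=[a,e]$, where $e$ is the last time with
$$\rho(a,e)^2\le\delta D_a\quad\text{and}\quad D_e\ge D_a/2.$$
This is finite by (3). The first window starts at $0$, and the next after $W$ starts at $e+1$.

Call cut $j$ *old* if $j<a$. For $k\in W$, let $R_k=\{j\in A_k:j\ge a\}$, and let $P_k$ be the set of types of these cuts. Put $B_a=\emptyset$ and $B_k=P_{k-1}\cup\{i_{k-1}\}$ for $a<k\le e$. Thus $P_k\subseteq B_k$.

**Lemma 3:**

For small $\delta$ and $k\in W$:

(a) $g_i(x_k)\ge-C_1\delta D_a$ for $i\in B_k$, and $i_k\notin B_k$.

(b) The cuts in $R_k$ have distinct types. If $k<e$, then $|R_k|=|B_{k+1}|-1\le m-2$.

(c) No cut whose type lies in $B_k\setminus P_k$ has a positive multiplier at time $k$.

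**Proof:**

By (1) and (3), $-g_{i_k}(x_k)\ge c_1D_a$ throughout $W$, where $c_1=\theta/(2\Lambda)$. So (a) follows from (6) when $C_1\delta<c_1$. Part (b) follows from (a) at successive times.

For (c), let $j\in A_k$ have type $i\in B_k\setminus P_k$. Then $j$ is old. Some $l\in[a,k)$ has $i_l=i$, and $j\in A_l$, so $\phi_j(x_l)\ge c_1D_a$. By (5),
$$\phi_j(x_k)\ge\tfrac12(c_1-L\delta)D_a>C_1\delta D_a\ge-g_i(x_k).$$
Hence $\ell_j(x_k)>0$. //

A *segment* is an interval of times $[p,q]$ with $a\le p\le q<e$. Its *core* is $O=R_p\cap R_q$, and its *order* is $m-|O|$. Dropped cuts never return, so $O\subseteq R_k$ throughout the segment. If $p<q$, then $q-1\in R_q\setminus O$, so the order is at least $3$ by Lemma 3(b).

Put $p_0=p$. Let $p_r$ be the first time in $(p_{r-1},q]$ with $R_{p_{r-1}}\cap R_{p_r}=O$, for as long as such a time exists, and let $p_s$ be the last one defined. The steps $p_{r-1},\dots,p_r-1$ form *epoch $r$*. Its *body* is the segment $[p_{r-1},p_r-1]$, and its progress is $\Pi_r=D_{p_{r-1}}-D_{p_r}$. The *tail* is $[p_s,q]$. Each body, and the tail, is either a single time or a segment of smaller order.

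The cuts in $R_{p_r}\setminus O$ were all generated during epoch $r$. Let $J_r$ be their set of types. Divide the epochs into at most $2^m$ *blocks* of consecutive epochs, by ending a block at the last occurrence of each value of $J_r$. Within a block that ends with epoch $r^*$, write $U_r=D_{p_r}-D_{p_{r^*}}$.

For an epoch $r$ of this block, a time $l\in[p,p_r]$ and a number $E\ge0$,
$$g_i(x_l)\ge-E\ \text{ for all } i\in J_r\quad\Longrightarrow\quad U_r\le\Lambda E. \tag{7}$$
To see this, take $r'\ge r^*$ with $J_{r'}=J_r$, and apply (4) with $k=p_{r'}$. The cuts of $A_k$ that are old or in $O$ belong to $A_l$, so they are nonnegative at $x_l$. The others have types in $J_r$, so they are at least $-E$ there.

**Lemma 4:**

There are constants $C$ and $\omega\in(0,1)$, independent of $\delta$, such that every segment has the following properties.

(a) $\rho(p,q)^2\le C(D_p-D_q)$.

(b) The $j$-th epoch of any block has progress at most $\omega^{j-1}(D_p-D_q)$.

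**Proof:**

Use induction on the order; single times are trivial. Applying (a) to the body and (3) to the last step of an epoch gives $\rho(p_{r-1},p_r)^2\le C\Pi_r$. By (6) and (7) with $l=p_r$,
$$U_r\le C\Pi_r=C(U_{r-1}-U_r).$$
So $U_r\le\omega U_{r-1}$ with $\omega=C/(1+C)$. This gives (b), because $\Pi_r\le U_{r-1}$.

The path lengths of the epochs in a block now sum to at most $C(D_p-D_q)^{1/2}/(1-\sqrt\omega)$. Adding over the blocks and the tail proves (a). The induction has at most $m$ stages. //

Lemma 4(a), together with (3) for the last two steps, gives $\rho(a,e+1)^2\le C(D_a-D_{e+1})$. The definition of $e$ then yields
$$D_{e+1}\le(1-c\delta)D_a. \tag{8}$$
It remains to bound the lengths of the windows.

## 2. CONVERGENCE RATES

Fix $\varepsilon\in(0,\frac12]$, put $\mathcal L=\log(1/\varepsilon)$, and consider only windows with $D_a\ge\varepsilon$. By (8) there are $O(\mathcal L)$ of them. Their steps have $d_k\ge c\varepsilon^2$, so by Lemma 4(b) every segment has $O(\mathcal L)$ epochs. Two further lemmas are needed to reach the exact exponent.

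Call a step $k\in[a,e)$ *critical* if there is a time $l\in[a,k]$ such that every cut with a positive multiplier at time $k$ has its type in $B_l\cup\{i_k\}$. In particular, $k$ is critical if $|B_k|=m-1$. Let $\tau(W)$ be the largest value of $\log(D_a/d_k)$ over the critical steps of $W$, or $0$ if there are none. By Lemma 4(b), at most $O(1+\tau(W))$ epochs of any segment contain a critical step.

**Lemma 5:**

For small $\delta$, $\sum_W\tau(W)=O(\mathcal L)$.

**Proof:**

In each window that has critical steps, choose $k$ attaining $\tau(W)$, and a corresponding $l$. Put $i=i_k$ and $V=\max\{0,-g_i(x_l)\}$. Let $\eta$ be the total multiplier of the cuts of type $i$ at time $k$. The first claim is
$$\eta V\le Cd_k. \tag{9}$$

Suppose $j\in A_k$ has type $i$ and $y_j^k>0$. Then $\phi_j(x_k)=-g_i(x_k)\le v_k$. By (5) and (1), $|\nabla\ell_j-\nabla\ell_k|\le C\sqrt{v_k}$. The step $z=x_{k+1}-x_k$ satisfies $|z|^2\le\delta D_a\le2\Lambda\delta v_k$. Therefore
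$$\ell_j(x_{k+1})=\nabla\ell_j\cdot z\ge\nabla\ell_k\cdot z-C\sqrt\delta\,v_k\ge\tfrac12\theta v_k.$$
Now (2) gives $d_k\ge\frac12\theta v_k\eta$. Also $j$ is old, since $i\notin P_k$, and so $j\in A_l$. By (5),
$$V\le\phi_j(x_l)\le2v_k+L\delta D_a\le Cv_k.$$
This proves (9), which is trivial if no such $j$ exists.

Label the window by $(B_l,i)$. By (8), the windows can be divided into $O(1)$ chains, each with a single label, in which consecutive members $W,W'$ satisfy $D_{a'}\le D_a/4$. For such a pair, (4) and Lemma 3(a) give
$$\tfrac14D_a\le D_l-D_{k'}\le\Lambda C_1\delta D_a+\eta'V.$$
So $\eta'V\ge D_a/8$ for small $\delta$. Using $\eta'\le\Lambda$ and (9) for $W'$,
$$\frac V{D_a}\ge\frac1{8\Lambda},\qquad \frac{V'}{D_{a'}}\le C\exp(-\tau(W'))\frac V{D_a}.$$

The ratio $V/D_a$ is at most $C/\varepsilon$, and a chain has $O(\mathcal L)$ members. Multiplying these inequalities shows that the values of $\tau$, apart from the first and last in the chain, sum to $O(\mathcal L)$. Those two are $O(\mathcal L)$ because $d_k\ge c\varepsilon^2$. //

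Consider an epoch of a segment with core $O$, and let its body $[p',q']$ have core $O'$. Call the epoch *cyclic* if all of the following hold:

- $q'>p'$ and $|O'|=|O|+1$;
- $R_k=O'\cup\{k-1\}$ for $p'<k\le q'$;
- the sequence $i_{p'},\dots,i_{q'}$ has period $3$ or $4$.

**Lemma 6:**

The cyclic epochs of a segment contain $O(\mathcal L)$ steps in all.

**Proof:**

Let epoch $r$ be cyclic, and put $N_r=q'-p'$. The epochs of its body are single steps, so $N_r=O(\mathcal L)$. At time $p_r=q'+1$ the member of $O'\setminus O$ has been dropped. Hence $J_r\subseteq\{i_{q'-1},i_{q'}\}$.

Some block of the body has at least $2^{-m}N_r$ steps. Suppose this number is at least five. By Lemma 4(b), each of the last five steps of that block has $d_k\le C\omega^{cN_r}\Pi_r$. By periodicity, two consecutive ones, $l-2$ and $l-1$, have types $i_{q'-1}$ and $i_{q'}$. Both cuts lie in $A_{l-1}\cup\{l-1\}$. So (3), (6) and (7) give
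$$U_r\le C\omega^{cN_r}\Pi_r\le C\omega^{cN_r}U_{r-1}.$$
The bound $U_r\le C\omega^{cN_r}U_{r-1}$ also holds for smaller $N_r$ after enlarging $C$, since $U_r\le U_{r-1}$ for every epoch.

Multiply these inequalities over the epochs $r<r^*$ of a block of the original segment. There are $O(\mathcal L)$ such epochs, and $c\varepsilon^2\le U_r\le C$. So their $N_r$ sum to $O(\mathcal L)$. The last epoch of each block contributes another $O(\mathcal L)$. //

**Theorem 7:**

Assume (A)–(C). For every choice of the points $w_k$, types $i_k$ and retained sets $A_k$, and every $\varepsilon\in(0,\frac12]$, at most $C(\log(1/\varepsilon))^{\nu(m)}$ iterates have $D_k\ge\varepsilon$. Consequently
$$\max\{D_k,\ |x_k-\bar x|,\ -G(x_k)\}\le C\exp\big(-ck^{1/\nu(m)}\big).$$
The constants depend only on $m,\sigma,L,K,b,\Lambda$ and $G(t)$.

**Proof:**

Fix a window, and write $\tau=\tau(W)$. Let $M_j$ be the largest number of times in a segment of order at most $j$, or $1$ if that is larger. Then $M_2=1$ and $|W|\le M_m+1$. Splitting into bodies and a tail gives
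$$M_j=O(\mathcal L M_{j-1}). \tag{10}$$

*Order 3.* By Lemma 3(b), $R_k=O\cup\{k-1\}$ for $p<k\le q$. So every epoch is a single step. Every step $k\ge p+2$ has $|B_k|=m-1$ and is critical. Hence $M_3=O(1+\tau)$, which is also $O(\mathcal L)$.

*Order 4.* A body with more than one time has order $3$, so $R_k=O'\cup\{k-1\}$ after its first time. Its steps use only the three types absent from $O'$. By Lemma 3(a), any three consecutive steps have distinct types, so the period is $3$. Thus every epoch is a single step or is cyclic. Lemma 6, with the bound $M_3$ for the tail, gives $M_4=O(\mathcal L)$.

*Order 5.* Call epoch $r$ *clean* if none of the steps $p_{r-1},\dots,p_r$ is critical. There are $O(1+\tau)$ epochs that are not clean. These and the tail each have at most $M_4$ steps.

Take a clean epoch whose body $[p',q']$ has $q'\ge p'+5$. Then $|B_{k+1}|\le m-2$, and so $|R_k|\le m-3$, for $p'\le k\le q'$. Since $|O'|\ge m-4$, it follows that $|O'|=m-4$ and $R_k=O'\cup\{k-1\}$ for $p'<k\le q'$. The steps use only the four types absent from $O'$.

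For $p'+2\le k\le q'$, these four types are $i_{k-2},i_{k-1},i_k$ and one other, $\hat\imath$. By Lemma 3(c), type $i_{k-2}$ has no positive multiplier at time $k$. If $\{i_{k-1},\hat\imath\}=\{i_{l-2},i_{l-1}\}$ for some $l\in[p'+2,k]$, then step $k$ would be critical. So there is no such $l$. Lemma 9 of Section 4 now shows that the epoch is cyclic.

By Lemma 6, the clean epochs contain $O(\mathcal L)$ steps in all. Hence $M_5=O(\mathcal L(1+\tau))$.

These bounds and (10) give
$$|W|=\begin{cases}O(1+\tau(W)),&m\le3,\\ O(\mathcal L),&m=4,\\ O\big(\mathcal L^{m-4}(1+\tau(W))\big),&m\ge5.\end{cases}$$
Summing over the $O(\mathcal L)$ windows and using Lemma 5 proves the first assertion. The bound on $D_k$ follows by taking $\varepsilon=\min\{D_k,\frac12\}$. For the other two quantities, (2) gives $\frac\sigma2|x_k-\bar x|^2\le D_k$, and $-G(x_k)\le K|x_k-\bar x|$. //

If the latest cut of each type is never dropped, Lemma 3(a) allows at most $m$ times in a window. Then (8) gives geometric convergence for every $m$. The next section shows that this fails when all inactive cuts are dropped.

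## 3. PROBLEMS ON WHICH THE RATES ARE ATTAINED

**Theorem 8:**

For every $m$ there is a problem satisfying (A)–(C), with $n\le m+2$ and with $f$ and the $g_i$ polynomials of degree at most two, that has the following property. The algorithm that takes $w_k=x_k$ and drops exactly the inactive cuts never stops, and
$$D_k\ge c\exp\big(-Ck^{1/\nu(m)}\big)\quad\text{for all }k,$$
where $c,C>0$ depend on $m$.

**Proof:**

For each $h\ge0$ I construct a problem with exponent $1/(h+1)$. It has one constraint if $h=0$, four if $h=1$, and $h+4$ if $h\ge2$. The cases $m=2,3,5$ follow by adding constraints $g_i\equiv1$. The run is prescribed first, and then $f$ and $T$ are fitted to it.

*The types.* Apart from a short start-up, the run holds $h+1$ cuts, in *slots* $0,\dots,h$. Slot $0$ always holds a cut of type $0$. If $h\ge1$, the other types are $1,\dots,h+1,+,-$, and the types held are specified by a *position*.

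- Position $r^\pm$, for $1\le r\le h$, omits the types $\pm,r,r+1$. Slot $h$ holds type $\mp$. For $1\le s<h$, slot $s$ holds type $s$ if $s<r$, and type $s+2$ otherwise.
- Position $*$ omits the types $+,-,h+1$. Each slot $s$ holds type $s$.

Join $r^+$ to $(r+1)^+$, and $r^-$ to $(r+1)^-$; these edges change only slot $r$. Join $r^+$ to $r^-$, and $h^\pm$ to $*$; these edges change only slot $h$. The graph is a ladder ending in a triangle. By inspection:

(†) Adjacent positions omit two types in common, and no third position omits both of them.

When $h=1$, type $2$ is never held and is deleted.

A *move* replaces the cut in one slot. It either follows an edge or renews slot $0$. Given $N\ge1$, let $Q_h$ consist of $3N+2$ moves around the triangle $h^-\to*\to h^+\to h^-$, starting at $h^-$ and ending at $h^+$. For $1\le r<h$, let $E_r$ be the path
$$h^+\to\dots\to r^+\to r^-\to\dots\to h^-,$$
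and let $Q_r$ be the concatenation $Q_{r+1}(E_rQ_{r+1})^N$.

Put $\kappa=4h+1$. *Phase* $j=0,1,\dots$ starts at $h^-$. It renews slot $0$, performs $Q_1$ with $N=N_j=1+\lfloor j/(8\kappa)\rfloor$, and moves from $h^+$ to $h^-$. If $h=0$, a phase is just the renewal. Phase $j$ has at least $N_j^h$ moves.

Number the moves $k=0,1,\dots$. Let $P_k$ now be the set of types held before move $k$, and put $B_k=P_{k-1}\cup P_k$, with $B_0=P_0$. No edge is traversed twice in succession. So by (†), a type entering along an edge at move $k$ is not in $B_k$. Also by (†), $P_k\subseteq B_l$ only if $P_k$ equals $P_l$ or $P_{l-1}$.

*The iterates.* The variables are $x=(u,z,\zeta)$, where $u$ and $\zeta$ are scalars and $z$ has one coordinate for each type. Set $g_i=-z_i-\frac12u^2$. A cut of type $i$ generated where $u=a$ is
$$\ell(x)=g_i(x)+\tfrac12(u-a)^2.$$
Call $a$ its *center*. Fix a small $\beta>0$. When the slots have centers $a_0,\dots,a_h$, set
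$$u=-\beta\sum_sa_s,\qquad \gamma_s=a_s-u,\qquad \Psi=\tfrac12\sum_sa_s^2+\frac{u^2}{2\beta}.$$
The vector $\gamma$ determines the centers, and $\Psi$ is a positive definite quadratic form in $\gamma$. A move in slot $s$ replaces $a_s$ by $u$. Its effect is
$$\gamma_s\mapsto-\beta\gamma_s,\qquad \gamma_{s'}\mapsto\gamma_{s'}-\beta\gamma_s\ \ (s'\ne s),\qquad \Psi\mapsto\Psi-\tfrac12(1-\beta)\gamma_s^2. \tag{11}$$
Start from $\gamma=(\xi_0,0,\dots,0)$ with $\xi_0>0$ small. Let $u_k$ and $\Psi_k$ be the values before move $k$. Lemma 10 of Section 4 gives
$$\Psi_k-\Psi_{k+1}\ge c\Psi_k^{5/4}. \tag{12}$$

Define the $z$-coordinates of $x_k$ by prescribing the violations $e_i(k)=-g_i(x_k)$. Put $Z_k=\sum_{s\ge1}\gamma_s^2$ if move $k$ renews slot $0$, and $Z_k=\sum_{s\ge0}\gamma_s^2$ otherwise.

- The type in slot $s$ has violation $\frac12\gamma_s^2$. So does a type that left slot $s$ at move $k-1$.
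- A type entering along an edge at move $k$ has violation $2Z_k$.
- Every remaining type has violation $Z_k$.

All the held cuts are then active. The cut just replaced is strictly satisfied: its value is $\frac12((1-\beta)^2-\beta^2)\gamma_s^2$, with $\gamma_s$ taken before the move. The type needed for move $k$ is the unique most violated one; at a renewal this uses Lemma 10.

Let $A_k$ be the set of held cuts. Expanding the squares gives, for all $k$ and $l$,
$$\Psi_k-\Psi_l-\sum_{j\in A_k}\ell_j(x_l)=\frac{(u_k-u_l)^2}{2\beta}+\Big[\sum_{i\in P_k}e_i(l)-\sum_{i\in P_l}e_i(l)\Big]. \tag{13}$$
The bracket vanishes if $P_k\subseteq B_l$. Otherwise $P_k$ contains type $0$ and another type with violation at least $Z_l$, so the bracket is nonnegative.

*The objective values.* Let $H(\Psi)=\Psi-\frac13\Psi^{3/2}$. Put $F_k=H(\Psi_k)$, $\mu_k=H'(\Psi_k)\in[\frac12,1]$, and
$$\Gamma(k,l)=F_k-F_l-\mu_k\sum_{j\in A_k}\ell_j(x_l).$$
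For $k\ne l$, let $\Psi=\max\{\Psi_k,\Psi_l\}$. From (13), (12) and $H''(\Psi)=-1/(4\sqrt\Psi)$,
$$\Gamma(k,l)\ge\frac{(u_k-u_l)^2}{4\beta}+\frac{(\Psi_k-\Psi_l)^2}{8\sqrt\Psi}\ge c\big((u_k-u_l)^2+\Psi^2\big).$$
Both $F_k$ and the $z$-coordinates of $x_k$ are $O(\Psi_k)$. Writing $X_k$ for the $(u,z)$-part of $x_k$, we obtain
$$\Gamma(k,l)\ge c\big(|X_k-X_l|^2+(F_k-F_l)^2\big). \tag{14}$$

*The start-up.* Precede this run by $h+1$ points, indexed by $s=0,\dots,h$, which generate the initial cuts. Point $s$ has $u=a_s$ and holds the initial cuts of the slots below $s$. Choose the violations of their types so that these cuts are active. Give the type of slot $s$ violation $2$, and all remaining types violation $1$. Assign the values $F=(h+1-s)/2$ and $\mu=1$. Finally, let $t$ have $u=0$, all $z_i=-1$, and $F=-(h+2)$, so that $G(t)=1$.

Up to terms that vanish uniformly as $\xi_0\to0$, the quantity $\Gamma$ is at least

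- $|s-s'|/2$ between start-up points $s$ and $s'$;
- $(h+1-s)/2$ between point $s$ and a point of the main run, in either order;
- $1$ when its second argument is $t$.

All the data are bounded. So for small $\xi_0$, (14) extends to these pairs.

*The problem.* Let $f(x)=\zeta-\frac\sigma2|x|^2$ with $\sigma>0$ small. At each constructed point, including $t$, let $\zeta$ be the smaller root of $f(x)=F$. Then
$$|\zeta_k-\zeta_l|\le C\big(|F_k-F_l|+|X_k-X_l|\big),$$
uniformly for small $\sigma$. Let $T$ be the closed convex hull of all these points. By (14), for small $\sigma$,
$$\nabla f(x_k)\cdot(x_l-x_k)+\mu_k\sum_{j\in A_k}\ell_j(x_l)=\tfrac\sigma2|x_l-x_k|^2-\Gamma(k,l)\le0.$$
The left side is affine in $x_l$, so the inequality holds throughout $T$. Thus $x_k$ maximizes $f$ over $T$ subject to its held cuts. It also satisfies the cut just replaced, so the prescribed sequence is the run of the algorithm.

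The iterates tend to the feasible point $0$, where $f=0$. Hence $D_k=F_k\ge\frac12\Psi_k$ along the main run. If move $k$ lies in phase $j$, Lemma 10 gives $\Psi_k\ge c(\beta/2)^{2j}$, while
$$k\ge\sum_{j'<j}N_{j'}^h\ge cj^{h+1}.$$
This is the required bound. //

The set $T$ in this example is the hull of infinitely many points. Sharpness is not claimed for the subclass in which $T$ is a polyhedron.

## 4. TWO AUXILIARY RESULTS

**Lemma 9:**

Let $s_0,\dots,s_N$, with $N\ge5$, take values in a four-element set, and let any three consecutive terms be distinct. Suppose that, for $1\le k<N$, every value adjacent to an occurrence of $s_k$ within $s_0,\dots,s_k$ equals $s_{k-1}$ or $s_{k+1}$. Then the sequence has period $3$ or $4$.

**Proof:**

Let $s_k$ be the first term equal to an earlier term $s_j$. Then $j+3\le k\le4$. If $j\ge1$, the three distinct values $s_{j-1},s_{j+1},s_{k-1}$ are all adjacent to occurrences of $s_k$, contrary to the hypothesis. So $j=0$.

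Each value in the cycle $s_0,\dots,s_{k-1}$ has now been adjacent to both of its cyclic neighbors. Whenever it is reached from its predecessor, the hypothesis forces the next term to be its successor. //

**Lemma 10:**

In the construction of Section 3, let $\beta$ be sufficiently small in terms of $h$, and let $0<\xi_0\le1$. Let $\xi_j=|\gamma_0|$ at the start of phase $j$. Then $\frac12\beta\xi_j\le\xi_{j+1}\le2\beta\xi_j$, and $\sum_{s\ge1}\gamma_s^2<\frac12\gamma_0^2$ at the start of each phase. Every move of phase $j$ has *size* at least $\beta^{\kappa+2}\xi_j^{5/4}$, where the size of a move in slot $s$ is $|\gamma_s|$ before the move.

**Proof:**

The case $h=0$ is immediate. Otherwise, let implied constants depend only on $h$. By (11), a move in a slot $s\ge r$ lowers $\sum_{s\ge r}|\gamma_s|$ by at least half its size. Therefore:

(‡) Any sequence of moves in slots $s\ge r$ changes each $\gamma_{s'}$ with $s'<r$ by at most $2\beta$ times the initial value of $\sum_{s\ge r}|\gamma_s|$.

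Put $M=2h+2$ and $\kappa_r=5+4(h-r)$. Suppose that $X\le|\gamma_s|\le MX$ for all $s\ge r$ when $Q_r$ begins. I claim that every move of $Q_r$ has size at least $\beta^{\kappa_rN}X$, and that at its end
$$|\gamma_r|\le2M^2\beta^2X,\qquad |\gamma_{s+1}|\le4M^2\beta^2|\gamma_s|\ \ (r\le s<h),\qquad |\gamma_h|\ge\beta^{\kappa_rN}X. \tag{15}$$
For $r=h$ this is clear, since each move multiplies $\gamma_h$ by $-\beta$.

Let $r<h$, and assume the claim for $r+1$. After the first $Q_{r+1}$, let $\xi$ be the value of $\gamma_r$. By (‡), $X/2\le|\xi|\le2MX$. So the middle inequalities of (15) hold at that moment, including the one for $s=r$. The path $E_r$ now moves the slots
$$h-1,\dots,r+1;\qquad r;\qquad h,r,\dots,h-1.$$

By (‡), each move of the first group has size at least half the value that its $|\gamma_s|$ had before $E_r$. This group leaves $\gamma_r=\xi(1+O(\beta))$ and $\gamma_s=O(\beta^2|\xi|)$ for $s>r$.

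The move in slot $r$ then makes $\gamma_s=-\beta\xi(1+O(\beta))$ for all $s\ge r$. The last group moves each of these slots once, and each of its moves has $\beta\gamma_s=-\beta^2\xi(1+O(\beta))$. By (11), after $E_r$,
$$\gamma_s=n_s\beta^2\xi(1+O(\beta)),\qquad 1\le n_s\le h,\quad s\ge r.$$

The starting hypothesis therefore holds again with $X'=\frac12\beta^2|\xi|$, which satisfies $\frac14\beta^2X\le X'\le M\beta^2X$. Repeat the argument $N$ times. All the resulting scales are at least $\beta^{3N}X$. So every move has size at least $\frac12\beta^{(\kappa_{r+1}+3)N}X\ge\beta^{\kappa_rN}X$, and the final $Q_{r+1}$ gives (15). This proves the claim.

Now suppose that phase $j$ starts with $\sum_{s\ge1}|\gamma_s|=O(\beta^2\xi_j)$, as phase $0$ does. After the renewal, $|\gamma_s|=\beta\xi_j(1+O(\beta))$ for every $s$. The claim applies to $Q_1$ with $X=\frac12\beta\xi_j$. By (‡) and (15), $\xi_{j+1}=\beta\xi_j(1+O(\beta))$, and the supposition holds for phase $j+1$, with a constant determined by (15).

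Every move of the phase, including the last, has size at least $\beta^{\kappa N_j+2}\xi_j$. Finally, $\xi_j\le(2\beta)^j\le\beta^{j/2}$, so $\beta^{\kappa N_j}\ge\beta^{\kappa+j/8}\ge\beta^\kappa\xi_j^{1/4}$. //

## 5. RELATED WORK

The arithmetic rate is due to Levitin and Polyak [5] and Topkis [10], and Lemma 1 is essentially their argument expressed with multipliers. Eaves and Zangwill [3] developed a general convergence theory for dropping cuts. Oustry and Cerulli [7] obtained the rate $O(1/k)$ with general constraint management and inexact separation. I know of no better earlier bound for the whole class considered here.

Geometric rates are known when the algorithm is changed or the problem is restricted. Topkis [11] adds a cut for every constraint at each iteration, and Dempster and Merkovsky [2] give another geometrically convergent cutting-plane algorithm; I describe these two papers from memory. Zhou, Gupta and Udell [14] prove a geometric rate for a limited-memory Kelley method whose nonsmooth term is polyhedral. Pieper and Walter [8] and Bredies, Carioni, Fanzon and Walter [1] treat the dual, fully corrective, methods under nondegeneracy assumptions. Theorem 8 shows that some such change or restriction is necessary once $m\ge4$.

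Closest in method is the work of Zhang and Sra [13], continued by Lin and Zhang [6], on bundle methods for piecewise smooth functions. They observe that a return to a smooth piece whose cut is still stored forces progress, and they store enough cuts for the pigeonhole principle to apply. Lemma 3(a) and the remark closing Section 2 use that idea. The additional work here concerns rules that may discard a cut before its type recurs. Fitting a problem to prescribed iterates, as in Section 3, is in the spirit of convex interpolation [9].
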